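\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\f}{\bm f}
\newcommand{\g}{\bm g}
\newcommand{\N}{\bm N}
\newcommand{\Tr}{\mathfrak T}
\newcommand{\dt}{\Delta t}
\newcommand{\nrm}[1]{\left\|#1\right\|_2}

\title{A short convergence proof for adaptive integration\\ on tensor manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global error theorem of Rodgers, Dektor and Venturi for rank-adaptive step-truncation methods. We join the computed tensors by arcs of exact solutions and apply the usual uniqueness argument for ordinary differential equations to the resulting curve, whose jumps are the local errors. The proof consists of one identity and one differential inequality, with no induction on time steps and no propagation of individual local errors. It shows that, for a Lipschitz vector field and exact initial data, a one-step method that is uniformly consistent of order $p$ converges with order $p$. No stability condition on the increment function is needed. The tools are classical, and the simplification lies in merging the two stages of the standard exact-flow proof into one.

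\medskip\noindent
\textbf{Keywords} Low-rank tensor manifolds $\cdot$ Step-truncation methods $\cdot$ Rank adaptivity $\cdot$ Global error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spatial discretization of an evolution equation $\partial f/\partial t=\mathcal N(f,\bm x)$ in $d\ge2$ variables leads to a Cauchy problem
\begin{equation}
\label{ode}
\frac{d\f(t)}{dt}=\N(\f(t)),\qquad \f(0)=\f_0,\qquad 0\le t\le T,
\end{equation}
for a tensor $\f(t)\in\mathbb R^{n_1\times\cdots\times n_d}$. This tensor is often too large to store, and one looks for a low-rank approximation. Dynamical low-rank approximation \cite{KL} does so by projecting $\N$ onto the tangent spaces of a manifold of fixed rank. Step-truncation methods \cite{KV,RDV} instead compress the output of an ordinary time step:
\begin{equation}
\label{st}
\bm a_k=\f_k+\dt\,\bm\Phi(\N,\f_k,\dt),\qquad \f_{k+1}=\Tr_{\bm r_k}(\bm a_k).
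\end{equation}
Here $\bm\Phi$ is an increment function and $\Tr_{\bm r}$ truncates to rank $\bm r$. The main theorem of Rodgers, Dektor and Venturi \cite[Theorem~1]{RDV} concerns order-$p$ consistent methods of this form. It states that the global error is $O(\dt^{\min(p,m)})$ if $\N$ is Lipschitz and $\bm\Phi$ is Lipschitz up to a remainder $O(\dt^m)$. A modified scheme for matrices, with bounds on the ranks as well, was recently given in \cite{DSZ}.

There are two standard ways to prove such an estimate. The first, used in \cite{RDV} and in textbooks such as \cite{Henrici}, derives an error recursion from the stability of $\bm\Phi$. The second is Lady Windermere's fan along exact solutions \cite[II.3]{HNW}, which is common in recent work on low-rank integrators \cite{NR,ZH,Zhang}. It needs no stability of $\bm\Phi$ and has two stages. One first bounds the separation of two exact solutions by Gronwall's argument. One then uses that bound to carry each local error to the final time, and sums the results.

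In this paper, we show that the first stage alone proves the theorem, provided one of the two solutions is allowed to jump. The ingredients are not new. A single Gronwall argument is applied to continuous approximate solutions in \cite[I.10]{HNW} and by Karcher \cite{Karcher}. Integral equations with jump terms are standard for impulsive differential equations \cite{LBS}. The idea of adding local errors before taking norms is Spijker's \cite{Spijker}. We combine these ideas, and claim no priority for the combination in the general theory of one-step methods.

Section \ref{sec:consistency} fixes the hypotheses. Section \ref{sec:convergence} proves the theorem and then treats the other schemes of \cite{RDV}. Section \ref{sec:comparison} compares the proof with the earlier ones.

\section{Consistency and rank selection}
\label{sec:consistency}

Let $t_k=k\dt$ with $\dt=T/N$, and let $\nrm{\cdot}$ be the Frobenius norm. Throughout, $\N$ is Lipschitz with constant $L$, and \eqref{st} starts from $\f_0=\f(0)$. The hypotheses below are imposed for all sufficiently small $\dt$, with constants independent of $k$ and $\dt$. The conclusions hold for the same $\dt$.

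Write $\g_k(t)$ for the exact solution of the differential equation with $\g_k(t_k)=\f_k$. The \emph{local error} of \eqref{st} is
\begin{equation}
\label{local}
\bm\ell_k=\g_k(t_{k+1})-\f_{k+1}
=\bigl(\g_k(t_{k+1})-\bm a_k\bigr)+\bigl(\bm a_k-\Tr_{\bm r_k}(\bm a_k)\bigr).
\end{equation}
The increment function has \emph{order} $p\ge1$ if one untruncated step, from any given tensor, has error $O(\dt^{p+1})$. As in \cite[Section~3]{RDV}, the error coefficient is taken to be uniform over the computed tensors:
\begin{equation}
\label{order}
\nrm{\g_k(t_{k+1})-\bm a_k}\le K\dt^{p+1}.
\end{equation}
(Section \ref{sec:multistep} covers a coefficient known only along the exact solution.) The method \eqref{st} is \emph{order-$p$ consistent} if $\nrm{\bm\ell_k}=O(\dt^{p+1})$ uniformly in $k$. By \eqref{local}, \eqref{order} and the triangle inequality, this is equivalent to the rank selection rule
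\begin{equation}
\label{tol}
\nrm{\bm a_k-\Tr_{\bm r_k}(\bm a_k)}\le M\dt^{p+1}
\end{equation}
for some $M$, and in that case $\nrm{\bm\ell_k}\le(K+M)\dt^{p+1}$.

We use no other property of $\Tr_{\bm r}$. In particular, it may be either operator considered in \cite{RDV}: best approximation in the hierarchical Tucker format, or the hierarchical SVD \cite{Grasedyck}. For the latter, the constant in \eqref{tol} is called $M'$ in \cite{RDV}.

\section{Convergence of rank-adaptive methods}
\label{sec:convergence}

The theorem in \cite{RDV} has one more hypothesis. It requires constants $C,D,E\ge0$ and an integer $1\le m\le p$ such that
\begin{equation}
\label{stab}
\nrm{\bm\Phi(\N,\bm u,\dt)-\bm\Phi(\N,\bm v,\dt)}\le(C+D\dt)\nrm{\bm u-\bm v}+E\dt^m
\end{equation}
for all tensors $\bm u,\bm v$. We use \eqref{stab} only to express the error constant in terms of the same data as \cite{RDV}.

\begin{theorem}[Global error]
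\label{thm:main}
Let $\N$ be Lipschitz with constant $L$. Let $\bm\Phi$ have order $p$ and let \eqref{st} be order-$p$ consistent, with constants $K$ and $M$ as in \eqref{order} and \eqref{tol}. Then
\begin{equation}
\label{bound}
\nrm{\f(t_n)-\f_n}\le(K+M)\,Te^{LT}\dt^p,\qquad 0\le n\le N.
\end{equation}
In particular, if \eqref{stab} holds, then $\nrm{\f(T)-\f_N}\le Q\dt^z$ with $z=\min(p,m)$ and $Q=(K+M)T^{1+p-z}e^{CT}$.
\end{theorem}

\begin{proof}
Set $\g=\g_k$ on $[t_k,t_{k+1})$ and $\g(T)=\f_N$. This curve solves the differential equation between grid points and jumps by $-\bm\ell_k$ at $t_{k+1}$. The fundamental theorem of calculus gives
\begin{equation}
\label{identity}
\f(t)-\g(t)=\sum_{k:\,t_{k+1}\le t}\bm\ell_k+\int_0^t\bigl[\N(\f(\tau))-\N(\g(\tau))\bigr]\,d\tau .
\end{equation}
The sum has at most $T/\dt$ terms, so its norm is at most $\delta=(K+M)T\dt^p$. Hence
\[
\nrm{\f(t)-\g(t)}\le R(t):=\delta+L\int_0^t\nrm{\f(\tau)-\g(\tau)}d\tau .
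\]
The function $R$ is continuous, and $R'=L\nrm{\f-\g}\le LR$ between grid points. Thus $e^{-Lt}R(t)$ is nonincreasing and $R(t)\le\delta e^{Lt}$. Taking $t=t_n$ proves \eqref{bound}.

For the last assertion, $p\ge1$ gives $\bm\Phi(\N,\bm u,\dt)\to\N(\bm u)$ as $\dt\to0$, for each $\bm u$. Passing to the limit in \eqref{stab} shows that we may take $L=C$. Finally, $\dt^p\le T^{p-z}\dt^z$.
\end{proof}

The last assertion is \cite[Theorem~1]{RDV}, with an explicit constant that does not depend on the number of steps. When $m<p$, estimate \eqref{bound} gives a higher order than the one stated there.

\subsection{Euler and midpoint schemes with inner truncations}

The proof of \eqref{bound} uses the computed tensors only through the bound on $\bm\ell_k$. Truncations inside the increment therefore need no stability check. We illustrate this with the schemes and local estimates of \cite[Sections~4.1--4.2]{RDV}. In both cases, $K$ is the constant in \eqref{order} for the scheme with no truncations.

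In the Euler scheme
\[
\f_{k+1}=\Tr_{\bm r_k}\bigl(\f_k+\dt\,\Tr_{\bm s_k}(\N(\f_k))\bigr),
\]
let the inner and outer truncation errors be at most $M_1\dt$ and $M_2\dt^2$. Then $\f_{k+1}$ is within $(M_1+M_2)\dt^2$ of the untruncated step. So \eqref{bound} holds with $p=1$ and $M=M_1+M_2$.

In the midpoint scheme
\[
\f_{k+1}=\Tr_{\bm\alpha_k}\Bigl(\f_k+\dt\,\Tr_{\bm\beta_k}\Bigl(\N\bigl(\f_k+\tfrac{\dt}{2}\Tr_{\bm\gamma_k}(\N(\f_k))\bigr)\Bigr)\Bigr),
\]
let the truncation errors, from outermost to innermost, be at most $A\dt^3$, $B\dt^2$ and $G\dt$. Removing the truncations in this order changes the result by at most $A\dt^3$, $B\dt^3$ and $LG\dt^3/2$. So \eqref{bound} holds with $p=2$ and $M=A+B+LG/2$.

\subsection{Adams--Bashforth schemes}
\label{sec:multistep}

For a multistep method, the local error is measured along the exact solution, and we do use stability. For completeness we include the classical discrete counterpart of the argument above.

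\begin{proposition}[Global error for $s$-step increments]
\label{prop:multi}
Let the increment in \eqref{st} depend on $\f_k,\dots,\f_{k-s+1}$, with $\f_j=\f(t_j)$ for $0\le j<s$, and assume \eqref{tol}. In place of \eqref{order}, suppose that the values $\f(t_k)$ satisfy the untruncated scheme with residuals of norm at most $K\dt^{p+1}$. Suppose also that, for constants $C_j,E\ge0$ and all arguments,
\[
\nrm{\bm\Phi(\N,\bm u_1,\dots,\bm u_s,\dt)-\bm\Phi(\N,\bm v_1,\dots,\bm v_s,\dt)}
\le\sum_{j=1}^sC_j\nrm{\bm u_j-\bm v_j}+E\dt^m .
\]
Then $\nrm{\f(T)-\f_N}\le\delta e^{\Lambda T}$, where $\Lambda=\sum_jC_j$ and $\delta=T\bigl[(K+M)\dt^p+E\dt^m\bigr]$.
\end{proposition}

\begin{proof}
Put $\bm e_k=\f(t_k)-\f_k$. For $k\ge s-1$, subtracting the equations for $\f(t_{k+1})$ and $\f_{k+1}$ gives
\[
\nrm{\bm e_{k+1}-\bm e_k}\le\frac{\delta}{N}+\dt\sum_{j=1}^sC_j\nrm{\bm e_{k+1-j}} .
\]
The starting errors vanish, so summation yields $\nrm{\bm e_n}\le R_n:=\delta+\Lambda\dt\sum_{k<n}\nrm{\bm e_k}$ for $0\le n\le N$. Hence $R_{n+1}\le(1+\Lambda\dt)R_n$. Since $R_0=\delta$, we obtain $R_N\le\delta e^{\Lambda T}$.
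\end{proof}

The case $p=m=s$ gives the $O(\dt^s)$ estimate of \cite[Corollary~2]{RDV}. The case $s=1$, $C_1=C+DT$ gives the order $\min(p,m)$ of \cite[Theorem~1]{RDV} from \eqref{tol} and \eqref{stab}, even if $K$ is known only along the exact solution.

\section{Comparison with error propagation arguments}
\label{sec:comparison}

The earlier proofs are already elementary, so the saving is modest in absolute terms. It consists of the following steps.

\emph{Propagation by the numerical method.} The proof in \cite{RDV} splits the error at each step, applies \eqref{stab}, and inducts. The induction ends with a recursion for the error constant, which must still be solved to obtain a bound uniform in $N$. Condition \eqref{stab} must also be checked for each scheme. The proof of \eqref{bound} has no stability estimate and no recursion.

\emph{Propagation by the exact flow.} The fan also gives order $p$ without \eqref{stab}, and it is the simplest earlier proof that we know. A complete recent version is the proof of \cite[Theorem~3.3]{Zhang}. It writes the integral equation for the difference of two exact solutions and applies Gronwall's inequality. It then derives a recursion of the form
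\begin{equation}
\label{fan}
\nrm{\f(t_{k+1})-\f_{k+1}}\le e^{L\dt}\nrm{\f(t_k)-\f_k}+\nrm{\bm\ell_k},
\end{equation}
iterates it, and estimates a sum of exponentials. The version in \cite{NR} uses a telescoping sum of exact solutions in place of the recursion. Our proof is the opening Gronwall argument of these proofs, with the initial separation replaced by the unweighted sum in \eqref{identity}. All that remains of their second stage is counting the terms of that sum.

\emph{Continuous approximate solutions.} The defect arguments in \cite[I.10]{HNW} and \cite{Karcher} also use Gronwall's inequality once. They need a continuous curve through the computed values and an estimate of its defect. The curve $\g$ has zero defect between grid points, and the bound on its jumps is the consistency hypothesis itself.

The identity \eqref{identity} also retains cancellation between local errors, which \eqref{fan} discards. It therefore gives a two-sided estimate of the kind introduced by Spijker \cite{Spijker}.

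\begin{proposition}[Two-sided error bound]
Let $\N$ be Lipschitz with constant $L$, and let the ranks in \eqref{st} be arbitrary. Set
\[
\mathcal E=\max_{0\le n\le N}\nrm{\f(t_n)-\f_n},\qquad
\mathcal S=\max_{0\le n\le N}\Bigl\|\sum_{k<n}\bm\ell_k\Bigr\|_2 .
\]
Then $e^{-LT}\mathcal E\le\mathcal S\le(1+LTe^{L\dt})\,\mathcal E$. If \eqref{order} holds, then $\mathcal E=O(\dt^p)$ if and only if
\[
\max_{0\le n\le N}\Bigl\|\sum_{k<n}\bigl(\bm a_k-\Tr_{\bm r_k}(\bm a_k)\bigr)\Bigr\|_2=O(\dt^p).
\]
\end{proposition}

\begin{proof}
The proof of \eqref{bound} with $\delta=\mathcal S$ gives the first inequality. The same argument on $[t_k,t_{k+1})$, started at $t_k$ with $\delta=\mathcal E$, gives $\nrm{\f-\g}\le e^{L\dt}\mathcal E$ there. The integral in \eqref{identity} thus has norm at most $LTe^{L\dt}\mathcal E$, and taking $t=t_n$ gives the second inequality. Finally, by \eqref{local} and \eqref{order}, the last maximum in the statement differs from $\mathcal S$ by at most $KT\dt^p$.
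\end{proof}

\end{document}
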